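# Federated Learning with Fixed Masking Vectors: The Optimal Bias up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

A device with limited resources can join federated learning (FL) by freezing part of the model. For smooth non-convex losses and masking vectors fixed before training, Setayesh, Li, and Wong (2023) proved a convergence bound whose bias term does not decrease with the number of devices $N$. We determine, up to logarithmic factors, the smallest bias that fixed masking vectors allow. If each device can train a fraction $p\le 1/2$ of the parameters and gradients are bounded by $G$, the optimal bias in squared gradient norm is $\tilde\Theta(G^2/(pN))$ for large $N$. The characterization extends to unequal budgets. The upper bound uses parameter-wise masks drawn once at random, and no deterministic choice gives a vanishing bias. The algorithm attaining this bound needs exponentially many rounds. We therefore also give a polynomial-time algorithm with bias $\tilde O((pN)^{-4/5})$, whose leading noise term has linear speedup in $N$.

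## 1 Introduction

In federated learning (FL), a server trains a model from updates that many devices compute on their own data (McMahan et al., 2017). The devices differ both in their data and in their hardware. A weak device can be given a masking vector, which specifies the parameters it updates and freezes the others.

Freezing has a cost when the data are heterogeneous, because each parameter is then trained on only some of the losses. Theorem 1 of Setayesh et al. (2023) expresses this cost as a bias term, which remains however long training runs. Their algorithm, PerFedMask, chooses the masks to minimize that term. Even the minimized term does not shrink as devices are added. This leads to our question: *How small can the bias be if every device keeps one masking vector throughout training?*

Suppose each parameter is trained by about $pN$ random devices. At a point chosen in advance, the gradient can be estimated with squared error of order $1/(pN)$. However, the iterates depend on the masks, so training may reach a point where the estimate is poor. Our main observation is that parameter-wise masks supply independent randomness for every coordinate. Moving $k$ coordinates requires a union bound over $e^{\tilde O(k)}$ points, but it also involves $k$ independent groups of devices. The two effects cancel if the coordinates are moved in decreasing order of displacement. Loss differences can therefore be estimated uniformly over a ball, with only logarithmic dependence on the dimension.

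We obtain three results. (1) A bias of $\tilde O(G^2/(pN))$ is attainable, with an analogous bound for unequal budgets (Theorem 1). (2) Up to logarithmic factors, no algorithm with fixed masks does better, and deterministic masks leave a constant bias (Theorem 2). (3) A polynomial-time algorithm attains bias $\tilde O((pN)^{-4/5})$, with a guarantee for every number of rounds (Theorem 3). Both of our algorithms replace the training rule of PerFedMask. We do not know whether the optimal bias can be reached in polynomially many rounds.

## 2 Related Work

**FL Algorithms with Masking Vectors.** The closest work is Setayesh et al. (2023), whose setting we adopt. Sun et al. (2024) analyzed layer selection for non-convex losses. Their error floor contains a $\chi^2$-divergence between the aggregation weights and the data weights. With equal data weights, this divergence is $1/p-1$ for a layer trained by a fraction $p$ of the devices, whatever $N$ is. Dabaja & El-Azouzi (2026) studied fixed, balanced sub-layer masks under strong convexity and a gradient alignment assumption. Bounds for pruned sub-models also contain residual terms (Zhou et al., 2023; Wu et al., 2024; Deng et al., 2025). Mishchenko et al. (2019) let workers sample coordinates independently, but redraw them at each iteration. We know of no published bound for fixed masks whose bias vanishes with $N$ for general heterogeneous non-convex losses.

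**Stationary Points from a Limited Sample.** A natural benchmark is stochastic optimization with $r=pN$ sampled losses. SPIDER (Fang et al., 2018) gives squared gradient norm $O(r^{-2/3})$, which is optimal in the mean-squared smooth oracle model (Arjevani et al., 2023). Uniform convergence can require a sample size linear in the dimension (Feldman, 2016). Both of our exponents exceed $2/3$, which is possible because different coordinates are trained by different devices.

**Techniques.** Our localization follows the smooth variational principle of Borwein & Preiss (1987) and the recursive regularization of Allen-Zhu (2018) and Foster et al. (2019). Splitting a vector into sorted blocks is standard in compressed sensing (Candès et al., 2006), and truncated means are standard in heavy-tailed estimation (Bubeck et al., 2013). Our second algorithm reuses data through differential privacy, an idea of Dwork et al. (2015). It applies the stable median of Feldman & Steinke (2017) to each coordinate separately, within a tree of gradient differences like that of Arora et al. (2023).

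## 3 Problem Setting

There are $N$ devices, with losses $f_n:\mathbb R^d\to\mathbb R$ and objective $F=\frac1N\sum_n f_n$. The initial model $w_0$ satisfies $F(w_0)-\inf F\le\Delta$. As in Theorem 1 of Setayesh et al. (2023), we study the global model before fine-tuning, and all devices are available in every round. We write $\mathrm{clip}_r$ for the projection onto $[-r,r]$. The letters $c$ and $C$ denote positive absolute constants.

**Fixed-Mask Algorithms.** Device $n$ can train at most $\psi_n\in\{1,\dots,d\}$ parameters. Let $p_n=\psi_n/d$, and assume that the set $\mathcal W=\{n:p_n<1\}$ of weak devices is nonempty. A *fixed-mask algorithm* first chooses vectors $m_n\in\{0,1\}^d$ with $\|m_n\|_1\le\psi_n$, possibly at random, without seeing any data. In each of $T$ rounds, device $n$ evaluates at most $\tau$ masked stochastic gradients $m_n\odot\nabla f_n(w,b)$ at adaptively chosen points, with fresh independent batches $b$. The algorithm knows the problem constants but has no other access to the losses. It returns a model $\hat w$. The training stage of PerFedMask, returning a random iterate, is an example.

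**Device Heterogeneity.** We summarize the budgets by

$$\mathcal E=\frac1{N^2}\min_{\mathcal U\subseteq\mathcal W}\Big(|\mathcal U|^2+\sum_{n\in\mathcal W\setminus\mathcal U}\frac1{p_n}\Big),\qquad \bar q=\frac1N\sum_{n=1}^N(1-p_n).\tag{1}$$

Note that $|\mathcal W|/N^2\le\mathcal E\le1$. If a fraction $\nu$ of the devices can train the whole model and the others have $p_n=p$, then $\mathcal E\le(1-\nu)/(pN)$. We fix a minimizer $\mathcal U$ in (1) and set $\mathcal V=\mathcal W\setminus\mathcal U$.

**Random Masking Vectors.** A *sub-mask of share* $\theta\in(0,1]$ is a family $(s_n)_{n\in\mathcal V}$ of vectors in $\{0,1\}^d$ whose entries are independent, with $\Pr[(s_n)_l=1]=\theta p_n/6$. Our algorithms draw independent sub-masks whose shares sum to one. The mask of a device in $\mathcal V$ is the entrywise maximum of its sub-mask vectors. Devices in $\mathcal U$ are not used, and devices outside $\mathcal W$ train every parameter. If any budget is exceeded, the whole draw is repeated before training starts.

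## 4 Theoretical Results on the Bias of the Global Model

We use the following assumptions.

**Assumption 1.** *Each $\nabla f_n$ is $L$-Lipschitz.*

**Assumption 2.** *Stochastic gradients are unbiased, and $\mathbb E\|\nabla f_n(w,b)-\nabla f_n(w)\|^2\le\xi^2$ for all $n$ and $w$.*

**Assumption 3.** *$\mathbb E\|\nabla f_n(w,b)\|^2\le G^2$ for all $n$ and $w$.*

**Assumption 4.** *$\psi_n\ge\log_2(2N)$ for all $n\in\mathcal W$.*

Assumption 3 gives $\|\nabla f_n\|\le G$ and lets us take $\xi\le G$. Assumptions 1–3 correspond to those of Setayesh et al. (2023), but are stated for unmasked gradients so that they do not depend on the masks being designed. If their second-moment bound holds with constant $G_0$ for every mask within budget, averaging over masks gives ours with $G^2=G_0^2/\min_np_n$. We write $\Lambda=\ln\big(dN(3+L\Delta/G^2)\big)$.

The first step is to show that one sub-mask suffices to estimate the objective on a whole ball.

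**Lemma 1.** *Let Assumptions 1–3 hold. Fix $w\in\mathbb R^d$, $R>0$, an integer $M\ge1$, and $\beta\in(0,1/2]$. Set*

$$\mathcal G(R)=\{x\in(R/M)\mathbb Z^d:\|x\|\le R\},\qquad I=\lceil\log_2(d+1)\rceil,\qquad A=\ln(3dM/\beta).$$

*Using one sub-mask of share $\theta$, the devices outside $\mathcal W$, and $(dMN/\beta)^{O(d)}$ rounds, the server can compute numbers $\hat D(x)$ such that, with probability at least $1-2\beta$,*

$$\max_{x\in\mathcal G(R)}\big|\hat D(x)-F(w+x)+F(w)\big|\le38\,GR\sqrt{\frac{IA\mathcal E}{\theta}}+\frac{LR^2}{2M}.\tag{2}$$

Applying Lemma 1 on balls of decreasing radius gives our main result.

**Theorem 1.** *Under Assumptions 1–4, there is a fixed-mask algorithm that stops after $e^{O(d\Lambda)}$ rounds and satisfies*

$$\mathbb E\|\nabla F(\hat w)\|^2\le C\min\{\Lambda^5G^2\mathcal E,\ L\Delta\}.\tag{3}$$

The next theorem shows that only the factor $\Lambda^5$ can be improved, and that the masks must be random.

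**Theorem 2.** *Consider any fixed-mask algorithm and any $T$. In each case below, there are convex losses with exact gradients, satisfying Assumptions 1–3 and $F(w_0)-\inf F\le\Delta$, for which the stated bound holds.*

*(a) If $p_n\le1/2$ for all $n\in\mathcal W$, then $\mathbb E\|\nabla F(\hat w)\|^2\ge c\min\{G^2\mathcal E,L\Delta\}$.*

*(b) If the masks are deterministic, then $\mathbb E\|\nabla F(\hat w)\|^2\ge\min\{G^2\bar q^2/4,\,2L\Delta\}$.*

The exhaustive search behind Theorem 1 can be avoided at the price of a smaller exponent.

**Theorem 3.** *Under Assumptions 1–4, for every $T\ge1$ there is a polynomial-time fixed-mask algorithm with at most $T$ rounds such that $\mathbb E\|\nabla F(\hat w)\|^2\le C\epsilon^2$, where*

$$\epsilon^2=6\left[\frac{L\Delta}T+\xi\sqrt{\frac{L\Delta}{N\tau T}}+\Big(\frac{L\Delta\sqrt\xi}{\tau T}\Big)^{4/5}\right]+\Lambda^5G^2\mathcal E+\Lambda^4(G^3L\Delta)^{2/5}\mathcal E^{4/5}.\tag{4}$$

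Appendices A–D prove these four statements in order.

**Remark 1.** *The bias in Theorem 1 of Setayesh et al. (2023) is $2\Psi\sum_n\big(d\gamma_n-\sum_l(k_n)_l\big)$. Here $k_n$ contains the aggregation weights of device $n$, $\gamma_n=\max_l(k_n)_l\ge1/N$, and $\Psi$ bounds the entries of $\nabla f_n\odot\nabla F$ from above along the trajectory. Since $k_n$ has at most $\psi_n$ nonzero entries, this bias is at least $2\Psi d\bar q$ for every choice of masks. When all $p_n\ge p$, the biases in (3) and (4) instead decay as $(pN)^{-1}$ and $(pN)^{-4/5}$, up to logarithms. They do not involve $\Psi$, and they depend on $d$ only through $\Lambda$.*

## 5 Our Proposed Algorithms

Algorithm 1 attains (3). Each stage minimizes an estimate of a regularized objective and then halves the search radius. A stage reads only its own sub-mask, so the center of its ball is independent of that sub-mask. The parameters are given in Appendix B.

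---

**Algorithm 1:** Localized Search

1. Draw $J$ sub-masks of share $1/J$ and fix the masks.
2. For $j=0,\dots,J-1$:
   - Compute the estimate $\hat D_j$ of Lemma 1 with center $w_j$, radius $R_j$, and sub-mask $j$.
   - Let $w_{j+1}$ minimize $\hat D_j(w-w_j)+\sum_{i\le j}\lambda_i\|w-w_i\|^2$ over $w\in w_j+\mathcal G(R_j)$.
3. Return $w_J$.

---

Algorithm 2 attains (4). It reuses the sub-masks, and protects each coordinate with its own stable median. The mask entries of different coordinates are independent, so the cost of this protection does not accumulate over coordinates. The *level* of a step $t$ is the largest $j\le J$ such that $2^j$ divides $t$. The parameters and the median queries are given in Appendix D.

---

**Algorithm 2:** Descent with Coordinate-wise Stable Medians

1. For each $j=0,\dots,J$, draw $K_j$ sub-masks of share $\theta_j=1/((J+1)K_j)$. Fix the masks.
2. For $t=0,\dots,S-1$, with $j$ the level of $t$:
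   - Let $g_n(t)$ be the average of $H\tau$ stochastic gradients at $w_t$, with $\mathrm{clip}_{G^2/\epsilon}$ applied to each entry. Device $n$ computes only $m_n\odot g_n(t)$.
   - Let $a_n(t)=g_n(t)$ if $j=J$, and $a_n(t)=g_n(t)-g_n(t-2^j)$ otherwise.
   - Estimate each coordinate of $\frac1N\sum_{n\in\mathcal V}a_n(t)$ by a stable median over the level-$j$ sub-masks. Call the result $\hat a_t$.
   - Set $u_t=\hat a_t$ if $j=J$, and $u_t=u_{t-2^j}+\hat a_t$ otherwise.
   - Set $v_t=u_t+\frac1N\sum_{n\notin\mathcal W}g_n(t)$ and $w_{t+1}=w_t-\frac\epsilon L\,v_t/\|v_t\|$, with no move if $v_t=0$.
3. Return $w_t$ for $t$ uniform among the $\lceil S/2\rceil$ steps with the smallest $\|v_t\|$.

---

## 6 Conclusion

We showed that the optimal bias of FL with fixed masks is $\min\{G^2\mathcal E,L\Delta\}$ up to logarithmic factors. This holds whenever each weak device can train at least $\log_2(2N)$ parameters and at most half of the model. We also gave a polynomial-time algorithm whose bias scales as $\mathcal E^{4/5}$.

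The results are theoretical. We report no experiments, and the logarithmic factors make the upper bounds informative only for large $N$. Our masks act on individual parameters. Theorem 1 of Setayesh et al. (2023) allows such masks, but their implementation freezes whole layers, and our upper bounds do not cover that restriction. The main open question is whether polynomially many rounds suffice for (3).

## A Proof of Lemma 1

**Truncated sums.** Let $X_a$ be finitely many independent variables with $\sum_a\mathbb EX_a^2\le\sigma^2$. For $u>0$ and $r=\sigma/\sqrt u$, we have

$$\Pr\Big[\Big|\sum_a\mathrm{clip}_r(X_a)-\sum_a\mathbb EX_a\Big|>3\sigma\sqrt u\Big]\le2e^{-u}.\tag{5}$$

Indeed, $|X-\mathrm{clip}_r(X)|\le X^2/r$, so clipping changes the total mean by at most $\sigma\sqrt u$. The variables $Y_a=\mathrm{clip}_r(X_a)/r$ lie in $[-1,1]$, where $e^y\le1+y+y^2$. Hence $\mathbb E\exp\big(\pm\sum_a(Y_a-\mathbb EY_a)\big)\le e^u$. By Markov's inequality, the clipped sum is within $2ur=2\sigma\sqrt u$ of its mean, except with probability $2e^{-u}$.

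**Sorted paths.** For $x\in\mathcal G(R)$, rank the coordinates by decreasing absolute value, breaking ties by index. For $i=1,\dots,I$, let $v_i$ keep the entries of $x$ with ranks $2^{i-1},\dots,2^i-1$ and be zero elsewhere. Put $x_i=v_1+\dots+v_i$, so that $x_0=0$ and $x_I=x$.

For $i\ge2$, each of the $2^{i-2}$ entries of block $i-1$ has absolute value at least $\|v_i\|_\infty$. Thus $2^i\|v_i\|_\infty^2\le4\|v_{i-1}\|^2$, and $\sum_i2^i\|v_i\|_\infty^2\le6R^2$. The Cauchy–Schwarz inequality gives

$$\sum_i2^{i/2}\|v_i\|_\infty\le\sqrt{6I}\,R,\qquad\sum_i\|v_i\|\le\sqrt I\,R.\tag{6}$$

An *$i$-pair* is a pair $(z,v)=(w+x_{i-1}+\frac tMv_i,\ v_i)$ with $x\in\mathcal G(R)$ and $t\in\{0,\dots,M-1\}$. It is determined by $t$ and $x_i$, and $x_i$ has at most $2^i-1$ nonzero entries. The number of $i$-pairs is therefore at most

$$M\big(d(2M+1)\big)^{2^i-1}\le\tfrac13(3dM)^{2^i}.\tag{7}$$

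Since $2^I\le2d$, at most $P=I(3dM)^{2d}$ points $z$ occur in all.

**The estimator.** At each such point, let $g_n(z)$ be the average of $\lceil NP/(\beta\mathcal E)\rceil$ stochastic gradients of $f_n$. As $\mathcal E\ge N^{-2}$, this takes the stated number of rounds. The unmasked vectors $g_n(z)$ are used only in the analysis, and they are independent of the sub-mask. By Markov's inequality and $\xi\le G$, with probability at least $1-\beta$,

$$\|g_n(z)-\nabla f_n(z)\|\le G\sqrt{\mathcal E}\quad\text{for all }n,z.\tag{8}$$

Condition on vectors satisfying (8). In particular, $\|g_n(z)\|\le2G$.

For an $i$-pair $(z,v)$ with $v\ne0$, consider the independent variables

$$X_{n,l}=\frac{6\,(s_n)_l\,(g_n(z))_l\,(v)_l}{\theta p_nN},\qquad n\in\mathcal V,\quad l=1,\dots,d.$$

Their means sum to $\frac1N\sum_{n\in\mathcal V}\langle g_n(z),v\rangle$. By (1), their second moments sum to at most $\sigma^2=24G^2\mathcal E\|v\|_\infty^2/\theta$. With $u=2^iA$ and $r=\sigma/\sqrt u$, the server computes

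$$\hat Q_i(z,v)=\frac1N\sum_{n\notin\mathcal W}\langle g_n(z),v\rangle+\sum_{n,l}\mathrm{clip}_r(X_{n,l}).$$

This requires only the entries selected by the sub-mask and the gradients of devices outside $\mathcal W$. Set $\hat Q_i(z,0)=0$ and

$$\hat D(x)=\sum_{i=1}^I\frac1M\sum_{t=0}^{M-1}\hat Q_i\big(w+x_{i-1}+\tfrac tMv_i,\ v_i\big).$$

**The error.** By (5) and (7), the deviation bound in (5) holds for all pairs, except with probability $\sum_i\frac23\beta^{2^i}\le\beta$. The unused devices contribute at most $G|\mathcal U|/N\le G\sqrt{\mathcal E}$ to $\nabla F$. Together with (8), this shows that every $i$-pair satisfies

$$|\hat Q_i(z,v)-\langle\nabla F(z),v\rangle|\le3G\sqrt{24A\mathcal E/\theta}\;2^{i/2}\|v\|_\infty+2G\sqrt{\mathcal E}\,\|v\|.$$

Average over $t$ and sum over $i$. By (6), the total is at most $36GR\sqrt{IA\mathcal E/\theta}+2GR\sqrt{I\mathcal E}$. With exact gradients, the $i$-th Riemann sum differs from $F(w+x_i)-F(w+x_{i-1})$ by at most $L\|v_i\|^2/(2M)$. These errors sum to at most $LR^2/(2M)$. Since $A/\theta\ge1$, (2) follows. ∎

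## B Proof of Theorem 1

**Budgets.** In a single draw, $\|m_n\|_1$ for $n\in\mathcal V$ is at most a sum of independent Bernoulli variables with total mean $\psi_n/6$. By Assumption 4,

$$\Pr[\|m_n\|_1\ge\psi_n]\le\frac{(\psi_n/6)^{\psi_n}}{\psi_n!}\le(e/6)^{\psi_n}\le\frac1{2N}.$$

A draw is thus accepted with probability at least $1/2$. Conditioning on acceptance at most doubles the expectation of a nonnegative variable. Here and in Appendix D, it therefore suffices to analyze the algorithm with independent, unconditioned sub-masks.

**Parameters.** Since $\|\nabla F(w_0)\|^2\le2L\Delta$, returning $w_0$ gives the second bound in (3). For the first, run Algorithm 1 with

$$\kappa=2+\frac{L\Delta}{G^2\mathcal E},\qquad J=\lceil\log_2\kappa\rceil,\qquad M=\lceil4d\kappa\rceil,\qquad\beta=\frac1{2JN^2},$$

$$\alpha=39G\sqrt{IJA\mathcal E},\qquad\Delta_j=2^{-j}\Delta,\qquad R_j=\frac{\Delta_j}{6\alpha},\qquad\lambda_j=\frac{6\alpha}{R_j}.$$

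As $\mathcal E\ge N^{-2}$, each of $I$, $J$, and $A$ is $O(\Lambda)$, and the number of rounds is $e^{O(d\Lambda)}$. We also have $LR_j\le\kappa G\sqrt{\mathcal E}/6$. Hence the right-hand side of (2) at stage $j$ is at most $\alpha R_j$.

The center $w_j$ depends only on earlier sub-masks and batches, so Lemma 1 applies conditionally on them. With probability at least $1-N^{-2}$, every stage $j$ has estimation error at most $\alpha R_j$. We work on this event.

**Localization.** Let $\Phi_j(w)=F(w)+\sum_{i<j}\lambda_i\|w-w_i\|^2$. The weights double at each stage, so $\Phi_{j+1}$ is $(L+4\lambda_j)$-smooth. We prove by induction that

$$\Phi_j(w_j)-\inf\Phi_j\le\Delta_j.\tag{9}$$

The case $j=0$ holds by assumption. Suppose (9) holds for $j$. The function $\Phi_{j+1}$ is coercive, so it has a global minimizer $y$, and

$$\inf\Phi_j+\lambda_j\|y-w_j\|^2\le\Phi_{j+1}(y)\le\Phi_{j+1}(w_j)=\Phi_j(w_j).$$

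Thus $\|y-w_j\|^2\le\Delta_j/\lambda_j=R_j^2$. Rounding the entries of $y-w_j$ toward zero gives a point $\tilde y\in w_j+\mathcal G(R_j)$ with $\|\tilde y-y\|^2\le dR_j^2/M^2$. Since $\nabla\Phi_{j+1}(y)=0$,

$$\Phi_{j+1}(\tilde y)-\Phi_{j+1}(y)\le\frac{(L+4\lambda_j)dR_j^2}{2M^2}\le\frac{d(\kappa/6+24)}{2M^2}\,\alpha R_j\le\alpha R_j.$$

The point $w_{j+1}$ minimizes over the grid a function within $\alpha R_j$ of $\Phi_{j+1}-F(w_j)$. Therefore $\Phi_{j+1}(w_{j+1})-\Phi_{j+1}(y)\le3\alpha R_j=\Delta_{j+1}$, which completes the induction.

**The final gradient.** By smoothness, (9), and $L\Delta_J\le G^2\mathcal E$,

$$\|\nabla\Phi_J(w_J)\|^2\le2(L+4\lambda_{J-1})\Delta_J\le2G^2\mathcal E+144\alpha^2\le(13\alpha)^2.$$

Moreover, $\|w_J-w_i\|\le\sum_{j\ge i}R_j\le2R_i$. The gradient of each regularizer at $w_J$ thus has norm at most $4\lambda_iR_i=24\alpha$. It follows that $\|\nabla F(w_J)\|\le37J\alpha$.

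The failure event contributes at most $G^2/N^2\le G^2\mathcal E$ to the expectation. Hence $\mathbb E\|\nabla F(w_J)\|^2\le CIJ^3A\,G^2\mathcal E\le C\Lambda^5G^2\mathcal E$. ∎

## C Proof of Theorem 2

By translation, take $w_0=0$. Let $h(0)=0$ and $h'(x)=\mathrm{clip}_{G/2}(Lx)$. For a coordinate $l$ and numbers $|z_n|\le G/2$ with average $\bar z$, define

$$f_n(w)=h\big((w)_l\big)+z_n(w)_l.$$

These losses are convex and satisfy Assumptions 1–3 with exact gradients. In addition,

$$F(0)-\inf F=\frac{\bar z^2}{2L},\qquad\|\nabla F(w)\|=\big|h'((w)_l)+\bar z\big|.\tag{10}$$

A device that freezes coordinate $l$ always obtains a zero masked gradient, so its $z_n$ does not affect $\hat w$.

**Part (a).** For $n\in\mathcal W$, let $\mu_n=\min\{1,1/(\rho p_n)\}$, where $\rho>0$ solves $\sum_n\mu_n=\rho$. Such a $\rho$ exists by continuity. Since $p_n\mu_n\le1/\rho$, we have $\sum_np_n\mu_n^2\le1$. Let $k\le\rho$ be the number of devices with $\mu_n=1$. Using this set of devices in (1) gives

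$$1\le|\mathcal W|\le N^2\mathcal E\le k^2+\rho(\rho-k)\le\rho^2.\tag{11}$$

Draw a uniform coordinate $l$ and an independent uniform sign $\omega$. Given these, draw independent signs $y_n$ with mean $\omega\mu_n/4$ for $n\in\mathcal W$. Set $z_n=ay_n$ on $\mathcal W$ and $z_n=0$ elsewhere, where $a\le G/2$ is chosen below. Then $\bar z=aY/N$ with $Y=\sum_ny_n$.

Let $\mathcal O\subseteq\mathcal W$ be the set of weak devices that train $l$. The budgets give $\Pr[n\in\mathcal O]\le p_n\le1/2$. By Markov's inequality, with probability at least $1-\frac23-\frac16=\frac16$,

$$\sum_{n\in\mathcal O}\mu_n\le\frac{3\rho}4\qquad\text{and}\qquad\sum_{n\in\mathcal O}\mu_n^2\le6.\tag{12}$$

Let $\mathcal H$ consist of $l$, the masks, the algorithm's randomness, and $(y_n)_{n\in\mathcal O}$. It determines $\hat w$. Fix the first three so that (12) holds, and let $P_\pm$ be the laws of $(y_n)_{n\in\mathcal O}$ given $\omega=\pm1$. By the Cauchy–Schwarz inequality, the mean posterior variance of $\omega$ satisfies

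$$\sum_y\frac{2P_+(y)P_-(y)}{P_+(y)+P_-(y)}\ge\Big(\sum_y\sqrt{P_+(y)P_-(y)}\Big)^2=\prod_{n\in\mathcal O}\Big(1-\frac{\mu_n^2}{16}\Big)\ge\frac58.$$

By the law of total variance,

$$\mathrm{Var}(Y\mid\mathcal H)\ge\Big(\sum_{n\in\mathcal W\setminus\mathcal O}\frac{\mu_n}4\Big)^2\mathrm{Var}(\omega\mid\mathcal H).$$

Under (12), the sum in parentheses is at least $\rho/16$. Every function $\hat Y$ of $\mathcal H$ therefore satisfies $\mathbb E(\hat Y-Y)^2\ge c_0\rho^2$, with $c_0=\frac16\cdot\frac58\cdot\frac1{256}$.

It remains to enforce the bound on the initial gap. Given $\omega$, the variable $Y$ is a sum of $|\mathcal W|$ independent signs with total mean $\pm\rho/4$. By (11), $\mathbb EY^4\le C_1\rho^4$ for an absolute constant $C_1$. Set

$$B=\sqrt{8C_1/c_0},\qquad a=\min\Big\{\frac G2,\frac{N\sqrt{2L\Delta}}{B\rho}\Big\},\qquad\hat Y=\mathrm{clip}_{B\rho}\Big(-\frac Na\,h'\big((\hat w)_l\big)\Big).$$

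When $|Y|>B\rho$, we have $|\hat Y-Y|\le2|Y|$. This event thus contributes at most $4\,\mathbb EY^4/(B\rho)^2\le c_0\rho^2/2$ to $\mathbb E(\hat Y-Y)^2$. When $|Y|\le B\rho$, (10) shows that the gap is at most $\Delta$ and that $\|\nabla F(\hat w)\|\ge\frac aN|\hat Y-Y|$. Hence

$$\mathbb E\big[\|\nabla F(\hat w)\|^2\,\mathbf 1_{|Y|\le B\rho}\big]\ge\frac{c_0a^2\rho^2}{2N^2}\ge c\min\{G^2\mathcal E,L\Delta\},$$

where the last step uses (11). Some fixed instance with $|Y|\le B\rho$ has at least this expected error.

**Part (b).** Some coordinate $l$ is frozen by $k\ge N\bar q$ devices. Let $a=\min\{G/2,N\sqrt{2L\Delta}/k\}$. Consider two instances, with $z_n=a$ on all these devices in one and $z_n=-a$ in the other, and $z_n=0$ elsewhere. Both have gap at most $\Delta$, and they give the same law of $\hat w$. By (10), the average of their expected errors is at least $(ak/N)^2\ge\min\{G^2\bar q^2/4,2L\Delta\}$. ∎

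## D Proof of Theorem 3

We use the main estimation guarantee of Feldman & Steinke (2017), for estimators of a single sample and with the logarithmic factors rounded up.

**Lemma 2** (Feldman & Steinke, 2017). *There is an absolute constant $C_0$ with the following property. Let $k\ge1$, $B\ge\delta>0$, $\beta\in(0,1/2]$, and $K\ge C_0\sqrt k\ln^2(2kB/(\beta\delta))$. There is an efficient randomized mechanism that holds $K$ independent samples from any distribution $P$ and answers $k$ adaptively chosen queries $\phi$ with values in $[-B,B]$. It evaluates each query only on its samples. For any analyst who learns about the samples only through the answers, with probability at least $1-\beta$ every answer is within $2\sqrt{\mathrm{Var}_P\,\phi}+\delta$ of $\mathbb E_P\,\phi$.*

**Parameters.** If $\epsilon^2\ge\min\{G^2,L\Delta\}$, return $w_0$, for which $\|\nabla F(w_0)\|^2\le2\epsilon^2$. Otherwise $G/N\le\epsilon<G$, and we run Algorithm 2 with

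$$S=\Big\lceil\frac{L\Delta}{\epsilon^2}\Big\rceil,\qquad H=1+\Big\lfloor\frac1\tau\Big(\sqrt{\frac\xi\epsilon}+\frac{\xi^2}{N\epsilon^2}\Big)\Big\rfloor,\qquad J=\Big\lceil\log_2\frac G\epsilon\Big\rceil.$$

Then $J=O(\Lambda)$. By (4), the number of rounds satisfies

$$SH\le\frac{2L\Delta}{\epsilon^2}+\frac{2L\Delta\sqrt\xi}{\tau\epsilon^{5/2}}+\frac{2L\Delta\xi^2}{N\tau\epsilon^4}\le T.$$

At most $k_j=\lceil S/2^j\rceil$ steps have level $j$. We take $K_j=\lceil C_2\Lambda^2\sqrt{k_j}\rceil$ for a large absolute constant $C_2$.

**The medians.** We run one copy of the mechanism for each level $j$ and coordinate $l$. Its samples are the columns $((s_n)_l)_{n\in\mathcal V}$ of the $K_j$ level-$j$ sub-masks. At a step $t$ of level $j$, it answers the query

$$\phi_{t,l}(y)=\sum_{n\in\mathcal V}\frac{6\,y_n\,(a_n(t))_l}{\theta_jp_nN},\qquad y\in\{0,1\}^{\mathcal V}.$$

Evaluating this query on the samples uses only entries that the devices compute. Its mean is coordinate $l$ of $\bar a_t=\frac1N\sum_{n\in\mathcal V}a_n(t)$, and

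$$\sum_l\mathrm{Var}\,\phi_{t,l}\le\frac6{\theta_jN^2}\sum_{n\in\mathcal V}\frac{\|a_n(t)\|^2}{p_n}.\tag{13}$$

Since $p_n\ge1/d$, the query is bounded by $B=12dG^2/(\epsilon\theta_j)$. Take $\delta=\epsilon/((J+1)\sqrt d)$ and $\beta=1/((J+1)dN^2)$. The logarithm in Lemma 2 is then $O(\Lambda+\ln C_2)$, so a large enough $C_2$ meets its sample requirement.

Fix one copy. Regard the other copies, their samples, and the unmasked stochastic gradients as parts of a randomized analyst. The randomness of this analyst is independent of the fixed copy's samples, and those samples affect the iterates only through that copy's answers. Lemma 2 therefore applies. By a union bound, the event $\Omega$ that all answers of all copies are accurate has probability at least $1-N^{-2}$.

**Stochastic gradients.** The clipping in Algorithm 2 is a projection onto a box containing $0$ and $\nabla f_n(w_t)$. It moves a vector $g$ by at most $\epsilon\|g\|^2/G^2$. Given the past, the vectors $g_n(t)$ are thus independent and satisfy

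$$\mathbb E\|g_n(t)\|^2\le G^2,\qquad\mathbb E\|g_n(t)-\nabla f_n(w_t)\|^2\le\frac{\xi^2}{H\tau},\qquad\|\mathbb Eg_n(t)-\nabla f_n(w_t)\|\le\epsilon.$$

As $\xi^2/(NH\tau)\le\epsilon^2$ and $G|\mathcal U|/N\le\epsilon$, we get

$$\mathbb E\Big\|\frac1N\sum_{n\notin\mathcal U}g_n(t)-\nabla F(w_t)\Big\|^2\le5\epsilon^2.\tag{14}$$

Each step has length at most $\epsilon/L$, and $\xi^2/(H\tau)\le G^{3/2}\epsilon^{1/2}$. For a step of level $j<J$, this gives

$$\mathbb E\|a_n(t)\|^2\le3\cdot4^j\epsilon^2+6G^{3/2}\epsilon^{1/2}.$$

The same bound holds for $j=J$, because $G\le2^J\epsilon$. Using $k_j\le2^{J-j}k_J$ and $2^J\le2G/\epsilon$, we obtain at every level

$$\sqrt{k_j}\;\mathbb E\|a_n(t)\|^2\le21G^2\sqrt{k_J},\qquad k_J\le1+\frac{2L\Delta}{G\epsilon}.\tag{15}$$

**The estimation error.** Lemma 2, (13), and (15) imply

$$\mathbb E\big[\mathbf 1_\Omega\|\hat a_t-\bar a_t\|^2\big]\le C\Lambda^3G^2\mathcal E\sqrt{k_J}+2d\delta^2.$$

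If $t$ has level $j<J$, then $t-2^j$ has a higher level. Hence $u_t-\frac1N\sum_{n\in\mathcal V}g_n(t)$ is a sum of at most $J+1$ such errors. Let $e_t=v_t-\nabla F(w_t)$. Combining these errors with (14) gives

$$\mathbb E\big[\mathbf 1_\Omega\|e_t\|^2\big]\le C\Lambda^5G^2\mathcal E\Big(1+\sqrt{\frac{L\Delta}{G\epsilon}}\Big)+C\epsilon^2\le C\epsilon^2.\tag{16}$$

The last inequality holds because $\epsilon^2$ is at least each of the last two terms in (4).

**Descent.** By smoothness,

$$F(w_{t+1})\le F(w_t)-\frac\epsilon L\big(\|v_t\|-\|e_t\|\big)+\frac{\epsilon^2}{2L}.$$

Let $Z^2=\frac1S\sum_t\|e_t\|^2$ with $Z\ge0$. Summing over $t$ gives $\frac1S\sum_t\|v_t\|\le\frac32\epsilon+Z$. Each of the $\lceil S/2\rceil$ smallest values of $\|v_t\|$ is at most twice this average. The mean of $\|e_t\|^2$ over the same steps is at most $2Z^2$. Given the whole run, the expectation of $\|\nabla F(\hat w)\|^2$ is therefore at most $2(3\epsilon+2Z)^2+4Z^2$.

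By (16), the event $\Omega$ contributes at most $C\epsilon^2$ to $\mathbb E\|\nabla F(\hat w)\|^2$. Its complement contributes at most $G^2/N^2\le\epsilon^2$. Conditioning on the budgets, as in Appendix B, costs a further factor of at most two. ∎
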